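# A SHARP SPEED LIMIT FOR THE CRITIC IN THE BOUNDED ACTOR-CRITIC WITH RARE EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bounded Actor-Critic (AC) is a tabular learning algorithm for discounted Markov decision processes (MDPs). It has been proposed with ε-greedy exploration that decays like $1/k$, or geometrically, in the iteration count $k$. This paper determines when so little exploration suffices. A lower bound is proved first, under regular two-timescale learning rates. If the critic's mean-square error on a test problem is at most of the order of the actor's learning rate, then on a nearby MDP the optimal policy is found essentially no more often than by guessing. A matching converse is then proved for MDPs with positive bounded rewards that are uniformly irreducible under all policies. With $n\ge2$ states, discount factor $\lambda$, and learning rates $\log k/k$ and $A/(k+B)$, a gap-independent initialization attains any prescribed confidence below one if and only if $2A(1-\lambda)<n$. Success here means that the greedy policy is optimal outside a set of iterations of density zero.

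## 1 INTRODUCTION

An Actor-Critic (AC) algorithm maintains a critic, which estimates state values, and an actor, which ranks actions (Barto et al. 1983). In the bounded AC of Lawhead and Gosavi (2019), the actor's value for an action is a running average of the temporal-difference errors observed under that action. Gosavi (2020) combined this algorithm with ε-greedy action selection and sketched a proof that it delivers an optimal policy of a Markov decision process (MDP) with probability one. Two concrete exploration schedules were given, one of order $1/k$ and one geometric. In the reported experiment the critic stopped well below the optimal values, and closing that gap, possibly with the $1/k$ schedule, was left for future work.

This paper shows how far that improvement can go. Under such schedules, the lag of the critic is what makes the algorithm explore. While the critic rises from below, the greedy action has a positive temporal-difference error on average. This error shrinks, so the greedy action's value falls to the old values of the other actions, and they are tried again. The process stops once the critic's lag is lost in the noise of the actor.

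Both parts of this description are made rigorous. Let the actor's learning rate be $k^{-\omega}\log k$, with $1/2<\omega\le1$, let the critic's be $A/(k+B)$, and let the exploration probability be $O(1/k)$. Consider MDPs with $n\ge2$ states, $K\ge2$ actions per state, and discount factor $\lambda$.

- **Lower bound.** If $2A(1-\lambda)\ge\omega n$, then for every initialization there are MDPs, with all transition probabilities positive, on which the probability of success exceeds $K^{-n}$ by arbitrarily little, if at all. A policy drawn at random succeeds on them with probability $K^{-n}$.
- **Converse.** If $2A(1-\lambda)<\omega n$, no forced exploration is needed on MDPs that have rewards in $[1,R]$ and are irreducible under every policy. It suffices to start the critic at zero, the actor at one, and the iteration counter at a large value. With high probability, the critic then converges and the greedy policy is optimal at all but a vanishing fraction of iterations. The starting value depends on a bound on irreducibility, but not on the gaps between actions.

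The tuning reported in Gosavi (2020) has $A=5$, $\lambda=0.8$, $n=2$, and $\omega=1$. It lies exactly on the boundary, which belongs to the failing side.

Section 2 fixes notation and discusses related work. Section 3 describes the algorithm, and Section 4 constructs the hard instances. The theorems and their proofs appear in Section 5, and Section 6 concludes.

## 2 BACKGROUND AND LITERATURE REVIEW

### 2.1 Preliminaries and Notation

Iteration numbers are written as subscripts, and $\|\cdot\|$ is the maximum norm.

- $\mathscr S=\{1,\dots,n\}$: the states, where $n\ge2$; each has $K\ge2$ actions
- $p(i,a,j)$ and $r(i,a,j)$: the transition probability and the reward; $\bar r(i,a)$ is the expected reward
- $\lambda\in(0,1)$: the discount factor; $\theta=(1-\lambda)/n$
- $h_\pi$ and $h^*$: the value function of a deterministic policy $\pi$, and the optimal value function
- $V_k(i)$ and $P_k(i,a)$: the critic's and the actor's values; $m_k(i)=\max_aP_k(i,a)$
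- $d_k$: the greedy policy for $P_k$, with ties resolved in favor of the lowest index
- $\alpha_k,\beta_k,\epsilon_k$: the deterministic actor rate, critic rate, and exploration probability

Fix $R\ge2$ and $0<p_0<1/n$. The class $\mathscr M$ consists of the MDPs with rewards in $[1,R]$ in which, under every deterministic policy, the transitions of probability at least $p_0$ form a strongly connected graph. Any MDP of this size that is irreducible under every policy belongs to such a class after a constant is added to its rewards.

### 2.2 Literature Review

The two-timescale analysis of tabular ACs is due to Konda and Borkar (1999). Bhatnagar et al. (2023) treat a Boltzmann actor that is faster than its critic, assuming that every state-action pair is sampled with positive frequency. Singh et al. (2000) allow decaying exploration for SARSA, but require the learning rates applied to each pair to have an infinite sum. The finite-time results of Hamza and Chen (2026) use a behavior policy that gives every action positive probability. None of these exploration assumptions is imposed here.

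Hu et al. (2021) analyze a softmax AC without explicit exploration, while Khodadadian et al. (2021) give an example in which a natural AC fails without it. Recent counterexamples for greedy Monte Carlo methods exploit nonuniform sampling (Chen 2026; Oliviers and Vinnicombe 2026). These works concern other algorithms.

Three earlier ideas are closer to the present work.

- Lamberton et al. (2004) found a sharp step-size threshold for the fallibility of the two-armed bandit algorithm. Their strategy of first studying identical arms is followed in Section 5.2.
- Even-Dar and Mansour (2001) showed that optimistic initial values make greedy Q-Learning near-optimal. There, the initial values depend on the accuracy sought. Here, one initialization yields exact optimality for all gaps, and the critic starts below the optimal values.
- Gilboa and Schmeidler (1996) showed that a moving aspiration level can induce experimentation in repeated choice. The critic plays a similar role here.

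That a learning rate $A/k$ slows stochastic approximation when $A$ is small is classical (Chung 1954). The new point is that the bounded AC with rare exploration needs this slowness, and that the same slowness suffices throughout $\mathscr M$.

## 3 BOUNDED ACTOR-CRITIC

The algorithm is that of Gosavi (2020), with the initialization left free. As in that paper, the learning rates are indexed by the global iteration counter.

- **Inputs:** a starting index $k_0$, initial values $V_{k_0}$ and $P_{k_0}$, and a state $i_{k_0}$.
- **Loop** over $k=k_0,k_0+1,\dots$
  - Toss an independent coin $\chi_k\in\{0,1\}$ with mean $\epsilon_k$. If $\chi_k=0$, take $a_k=d_k(i_k)$. Otherwise the step is *exploratory*, and $a_k$ is uniform over the other actions.
  - Observe $i_{k+1}$ and set $\delta_k=r(i_k,a_k,i_{k+1})+\lambda V_k(i_{k+1})-V_k(i_k)$.
  - Update the two visited entries:
$$P_{k+1}(i_k,a_k)=(1-\alpha_k)P_k(i_k,a_k)+\alpha_k\delta_k,\qquad V_{k+1}(i_k)=V_k(i_k)+\beta_k\delta_k.\tag{1}$$
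- **Output** at iteration $k$: the policy $d_k$.

Let $\mathscr F_k$ denote the history up to and including $i_k$. All learning rates below eventually lie in $(0,1]$, so induction in (1) bounds the iterates by a deterministic constant.

A run *succeeds* if the set of $k$ for which $d_k$ is not optimal has density zero. The schedules $(\alpha_k,\beta_k,\epsilon_k)$ are *reliable* if, for every $\nu>0$, some choice of $(k_0,V_{k_0},P_{k_0})$ succeeds with probability at least $1-\nu$ on every MDP in $\mathscr M$, from every initial state.

## 4 A FAMILY OF TEST PROBLEMS

For a deterministic policy $d$ and $\Delta\in[0,1)$, define the MDP $M(\Delta,d)$ by
$$r(i,a,j)=1+\mathbf 1\{j=1\},\qquad p(i,a,j)=\begin{cases}(1-\Delta)/n+\Delta\mathbf 1\{j=1\},&a=d(i),\\ 1/n,&a\ne d(i).\end{cases}$$
It belongs to $\mathscr M$ for small $\Delta$. The largest expected reward is the same in every state, so $h^*$ is constant. Hence $d$ is the unique optimal policy when $\Delta>0$.

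When $\Delta=0$, all actions are identical and the states are independent and uniform. This MDP is denoted by $M_0$. Its value is $h^0=(1+1/n)/(1-\lambda)$ in every state. With $y_k=V_k-h^0$, one has on every $M(\Delta,d)$ that
$$\delta_k=\zeta_k+\lambda y_k(i_{k+1})-y_k(i_k),\qquad \zeta_k=\mathbf 1\{i_{k+1}=1\}-1/n.\tag{2}$$

## 5 CONVERGENCE PROPERTIES

### 5.1 Conditions and Main Results

The lower bound uses three conditions.

**Condition 1. Two timescales:** The rates are nonnegative and eventually positive, $\sum\beta_k=\infty$, $\sum\alpha_k^2<\infty$, and $\beta_k/\alpha_k\to0$.

**Condition 2. Regularity:** $\alpha_k$ is eventually nonincreasing, and $1/\alpha_{k+1}-1/\alpha_k\to0$.

**Condition 3. Rare exploration:** $\epsilon_k\to0$ and $\sum\alpha_k\epsilon_k<\infty$.

**Theorem 1** Assume Conditions 1–3 and fix any inputs. Suppose that, on $M_0$,
$$\mathbb E\|V_k-h^0\|^2=O(\alpha_k).\tag{3}$$
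Then there is a policy $d$ such that, for every $\nu>0$ and all sufficiently small $\Delta>0$, on $M(\Delta,d)$,
$$\mathbb P(d_k\text{ is optimal for infinitely many }k)\le K^{-n}+\nu.$$

The converse concerns the schedules
$$\alpha_k=\frac{\log k}{k^\omega},\qquad\beta_k=\frac A{k+B},\qquad\epsilon_k=O(1/k),\tag{4}$$
where $1/2<\omega\le1$, $A>0$, and $B\ge0$. They satisfy Conditions 1–3. They include the learning rates and both concrete exploration schedules of Gosavi (2020), as well as $\epsilon_k\equiv0$.

**Theorem 2** Assume (4) with $A\theta<\omega/2$, and fix $\kappa\in(A\theta,\omega/2)$. Let $V_{k_0}\equiv0$ and $P_{k_0}\equiv1$. There are constants $c,C>0$ for which the following hold with probability tending to one as $k_0\to\infty$, uniformly over $\mathscr M$ and the initial state.

(a) For all $k\ge k_0$, $\;c(k_0/k)^\kappa\le\|V_k-h^*\|\le C(k_0/k)^c$.

(b) For all $k\ge k_0$ and all $(i,a)$, $\;c\|V_k-h^*\|\le P_k(i,a)\le C\|V_k-h^*\|$. In particular, every pair is tried infinitely often.

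(c) The number of $k\le T$ for which $d_k$ is not optimal is $O(T^{\omega-c})$, so the run succeeds.

Only the implied constant in (c) depends on $k_0$ and on the particular MDP.

**Corollary 3** The schedules (4) are reliable if and only if $2A(1-\lambda)<\omega n$. Otherwise, for every initialization, the infimum over $\mathscr M$ of the probability of success is at most $K^{-n}$.

Take the learning rates and discount factor of the experiment in Gosavi (2020). Theorem 1 then gives a two-state, two-action MDP on which the optimal policy is delivered with probability at most $1/4+\nu$. The conclusion of Theorem 3 of that paper therefore fails for this tuning. It fails even for $\epsilon_k=1/(2k)$, under which every action is tried infinitely often.

### 5.2 Proof of the Lower Bound

In this subsection, constants may depend on the inputs and the schedules, but not on $\Delta$ or $d$. One elementary fact is used repeatedly. If $z_u=0$ and $z_{k+1}=(1-\gamma_k)z_k+b_k$ with $\gamma_k\in[0,1]$, then summation by parts gives
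$$|z_v|\le\max_{u\le l<v}\Big|\sum_{k=l}^{v-1}b_k\Big|.\tag{5}$$

**Lemma 4** Assume Condition 1. For each $x>0$ there is $\Delta_x>0$ such that $\mathbb P(\sup_{k\ge N}\|y_k\|>x)\to0$ as $N\to\infty$, uniformly over $d$ and $\Delta\in[0,\Delta_x]$. Moreover, (3) holds under (4) whenever $2A\theta\ge\omega$.

*Proof.* Let $X_k=\sum_iy_k(i)^2$, so that $X_{k+1}=X_k+2\beta_ky_k(i_k)\delta_k+O(\beta_k^2)$. Substitute (2) and replace $y_k$ by $y_{k-1}$ in the middle term, at a cost of $O(\beta_k\beta_{k-1})$.

Given $\mathscr F_{k-1}$, the law of $(i_k,i_{k+1})$ is within $2\Delta$ of uniform in total variation. For a uniform pair and a fixed vector $y$,
$$\mathbb E\big[y(i_k)(\zeta_k+\lambda y(i_{k+1})-y(i_k))\big]=\lambda\Big(\frac1n\sum_iy(i)\Big)^2-\frac1n\sum_iy(i)^2\le-\theta\sum_iy(i)^2 .$$
Therefore
$$X_{k+1}\le(1-2\theta\beta_k)X_k+C\Delta\beta_k+\beta_kw_k+C(\beta_{k-1}^2+\beta_k^2),\tag{6}$$
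where $w_k$ is bounded and $\mathscr F_{k+1}$-measurable, and $\mathbb E[w_k\mid\mathscr F_{k-1}]=0$.

The even and the odd terms of $\sum\beta_kw_k$ each form a martingale. By Doob's inequality, the supremum of their tail sums tends to zero in probability, uniformly in $\Delta$. Iterate (6) from a large index and use (5). The initial term vanishes because $\sum\beta_k=\infty$, and the term in $\Delta$ contributes at most $C\Delta/(2\theta)$. This proves the first claim.

For $\Delta=0$ and $2A\theta\ge\omega$, taking expectations in (6) gives
$$\mathbb EX_k\le Ck^{-\omega}\sum_{l\le k}l^{\omega-2}=O(k^{-\omega}\log k).\qquad\square$$

**Lemma 5** Under the hypotheses of Theorem 1, $P_k$ converges almost surely on $M_0$. Almost surely, in each state, one limit is zero and the other $K-1$ limits are strictly negative.

*Proof.* Fix a state $i$.

**Convergence.** By Lemma 4, $y_k\to0$ almost surely. For an action $a$, put $\gamma_k=\alpha_k\mathbf 1\{(i_k,a_k)=(i,a)\}$. The martingale $\sum\gamma_k\zeta_k$ converges. If $\sum\gamma_k=\infty$, then (2) and (5) give $P_k(i,a)\to0$. Otherwise $P_k(i,a)$ has summable increments.

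Since $\sum\alpha_k\mathbf 1\{i_k=i\}=\infty$ almost surely, at least one limit is zero. Let $\mathcal L$ be the event that $K-1$ of the limits are negative. It remains to prove that $\mathbb P(\mathcal L)=1$.

**Positive actor values are small.** Let $\Phi_k=\sum_a(P_k(i,a)^+)^2$. At a visit to $i$, with $z=P_k(i,a_k)$,
$$\Phi_{k+1}\le\Phi_k+2\alpha_kz^+(\delta_k-z)+C\alpha_k^2.$$
Given $\mathscr F_k$ and $a_k$, the mean of $2z^+(\delta_k-z)$ is at most $4\|y_k\|^2-(z^+)^2$. At a greedy step, $(z^+)^2\ge\Phi_k/K$. Also, $i_k$ is independent of $\Phi_{k-1}$, and $|\Phi_k-\Phi_{k-1}|\le C\alpha_{k-1}$. Together with (3) and $\epsilon_k\to0$, these facts give, for large $k$,
$$\mathbb E\Phi_{k+1}\le(1-c\alpha_k)\mathbb E\Phi_k+C\alpha_k^2.$$
Condition 2 says that $\alpha_k/\alpha_{k+1}=1+o(\alpha_k)$. Hence $\mathbb E\Phi_k=O(\alpha_k)$.

Fix $L\ge1$. For large $u$, write $\sigma=\sqrt{\alpha_u}$ and $v=u+\lceil1/\alpha_u\rceil$. Markov's inequality shows that
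$$\mathcal B_u=\{m_u(i)\le L\sigma,\ \|y_u\|\le L\sigma\}\quad\text{satisfies}\quad\mathbb P(\mathcal B_u^c)\le C/L^2.\tag{7}$$

**Negligible terms.** Below, $o_P$ refers to convergence in probability as $u\to\infty$. On $[u,v]$, Condition 2 gives $\alpha_k=(1+o(1))\alpha_u$. On this interval the martingale part of the critic's increments has total variance $o(\sigma^2)$. By (3), the remaining part has expected absolute sum $o(\sigma)$. Thus
$$\max_{u\le k\le v}\|y_k-y_u\|=o_P(\sigma).\tag{8}$$

Let $\chi'_k\le\chi_k$ be any indicators determined by $\mathscr F_k$ and $a_k$. Then
$$\sum_{k\ge u}\alpha_k\chi_k=o_P(1),\qquad\sup_{u\le l\le l'}\Big|\sum_{k=l}^{l'}\alpha_k\chi'_k\delta_k\Big|=o_P(\sigma).\tag{9}$$
Indeed, the first sum has mean $q_u=\sum_{k\ge u}\alpha_k\epsilon_k\to0$. In the second, the terms in $\zeta_k$ form a martingale of variance at most $\sigma^2q_u$, and the other terms have expected absolute sum at most $C\sigma q_u$.

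Consider any stretch after $u$ in which an actor entry receives only exploratory updates. By (5) and (9), the entry is multiplied by $1-o_P(1)$ and shifted by $o_P(\sigma)$, uniformly over such stretches.

**Noise pushes all values below zero.** Define
$$W_u=\sum_{k=u+1}^{v-1}\alpha_k\mathbf 1\{i_k=i\}\zeta_k,\qquad\mathcal C_u=\{W_u\le-(K+2)(L+3)\sigma\}.$$
The variable $W_u$ is independent of $\mathscr F_u$. By the martingale central limit theorem, $W_u/\sigma$ converges in law to a centered normal variable with variance $(n-1)/n^3$. So $\mathbb P(\mathcal C_u)$ has a positive limit.

In this step and the next, events of vanishing probability are discarded. Suppose that $\mathcal B_u$ holds and that $m_k(i)>-\sigma$ throughout $[u,v]$. Let $\mathscr A'$ be the set of actions with $P_u(i,a)\ge-2\sigma$.

By the statement on stretches, the actions outside $\mathscr A'$ stay below $-\sigma$ and are never greedy on $[u,v]$. The actions in $\mathscr A'$ stay above $-3\sigma$, since a greedy update leaves a value of at least $-\sigma-C\alpha_u$. Hence $\sum_{a\in\mathscr A'}P_k(i,a)$ changes over $[u,v]$ by at least $-K(L+3)\sigma$.

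On the other hand, that change equals
$$\sum_{k=u}^{v-1}\alpha_k\mathbf 1\{i_k=i,\ a_k\in\mathscr A'\}\big(\delta_k-P_k(i,a_k)\big)\le W_u+(2L+4)\sigma .$$
The inequality uses (2), (8), and (9), because all visits with $a_k\notin\mathscr A'$ are exploratory. The two bounds are incompatible on $\mathcal C_u$. Thus the stopping time $\tau=\inf\{k\ge u:m_k(i)\le-\sigma\}$ is finite on $\mathcal B_u\cap\mathcal C_u$.

**Only one value recovers.** At time $\tau$, place the $K-1$ non-greedy actions in $K-1$ slots. Whenever the greedy action changes, the old one takes the slot of the new one. Such an exchange cannot raise the value in the slot. So the value $Y_k$ in a slot satisfies
$$Y_\tau\le-\sigma,\qquad Y_{k+1}\le(1-\alpha_k\chi'_k)Y_k+\alpha_k\chi'_k\delta_k,$$
where $\chi'_k$ indicates an exploratory use of the slot's occupant. By (5) and (9), $Y_k\le-\sigma/2$ for all $k\ge\tau$ and all slots. Consequently
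$$\mathbb P(\mathcal B_u\cap\mathcal C_u\cap\mathcal L^c)\to0.$$

**Conclusion.** Choose events $\mathcal L_u\in\mathscr F_u$ with $\mathbb P(\mathcal L\,\triangle\,\mathcal L_u)\to0$. By independence, $\mathbb P(\mathcal C_u)\,\mathbb P(\mathcal B_u\cap\mathcal L_u^c)\to0$. The first factor has a positive limit, so (7) gives $\mathbb P(\mathcal L^c)\le C/L^2$. Let $L\to\infty$. $\square$

*Proof of Theorem 1.* By Lemma 5, $d_k$ is eventually constant on $M_0$. Choose a policy $d$ that is its limit with probability at most $K^{-n}$.

There is then an $x>0$ such that, for all large $N$, the following event has probability at least $1-K^{-n}-\nu/4$ on $M_0$:
$$P_N(i,b)\ge-x\quad\text{and}\quad P_N(i,d(i))\le-4x\quad\text{for some }i\text{ and some }b\ne d(i).\tag{10}$$

By Lemma 4, Doob's inequality, and Condition 3, $N$ can be taken so large that, for all small $\Delta$, the following hold together on $M(\Delta,d)$ with probability at least $1-\nu/2$:

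- $\|y_k\|\le x/2$ for all $k\ge N$.
- For each pair $(i,a)$, every sum of $\alpha_k\mathbf 1\{(i_k,a_k)=(i,a)\}(\zeta_k-\mathbb E[\zeta_k\mid\mathscr F_k,a_k])$ over an interval in $[N,\infty)$ has absolute value at most $x$.
- The exploratory steps from $N$ onward change the actor's values by at most $x$ in total.

With $N$ fixed, the law of the history up to $N$ is continuous in $\Delta$ in total variation. For small $\Delta$, then, (10) and the three statements all hold with probability at least $1-K^{-n}-\nu$.

On this event, (2), (5), and $\mathbb E[\zeta_k\mid\mathscr F_k,a_k]\ge0$ give $P_k(i,b)\ge-2x$ for all $k\ge N$. Meanwhile $P_k(i,d(i))\le-3x$ until $d(i)$ is used greedily. Hence $d(i)$ is never greedy after $N$, and $d_k\ne d$ for all $k\ge N$. $\square$

### 5.3 Proof of the Converse

The proof of Theorem 2 is an induction. It shows that every actor value stays comparable to the critic's error, and that this error stays above the noise.

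**Change of variables.** Let $\rho_k=\beta_k/\alpha_k$, and take $k_0$ so large that $\alpha_k$ and $\rho_k$ decrease from $k_0$ onward. In the spirit of the decoupling used for linear two-timescale schemes (Konda and Tsitsiklis 2004), define $U_k(i)=V_k(i)-\rho_k\sum_aP_k(i,a)$. The temporal-difference error cancels in (1), leaving
$$U_{k+1}(i)-U_k(i)=\beta_k\mathbf 1\{i_k=i\}P_k(i,a_k)+(\rho_k-\rho_{k+1})\sum_aP_{k+1}(i,a).\tag{11}$$
Thus $U_k$ is nondecreasing as long as the actor's values are nonnegative. Put
$$e_k=h^*-U_k,\qquad D_k=\|e_k\|,\qquad G_k(i,a)=\bar r(i,a)+\lambda\sum_jp(i,a,j)U_k(j)-U_k(i).$$
The *critic time* is $t_k=\sum_{l=k_0}^{k-1}\beta_l=A\log(k/k_0)+O(1/k_0)$.

The definition of $\mathscr M$ yields an *exit property*. Every nonempty proper set $J$ of states contains a state at which every action has a transition of probability at least $p_0$ to some state outside $J$. Otherwise, the graph of some policy would have no edge leaving $J$.

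**The good event.** Let $\xi_k=\delta_k-\mathbb E[\delta_k\mid\mathscr F_k,a_k]$, and define $\xi_k^*$ in the same way with $h^*$ in place of $V_k$. Both are bounded by a constant $b$, uniformly over $\mathscr M$. For a pair $(i,a)$, let $\gamma_k=\alpha_k\mathbf 1\{(i_k,a_k)=(i,a)\}$, $Z_{u,u}=0$, and $Z_{u,k+1}=(1-\gamma_k)Z_{u,k}+\gamma_k\xi_k$.

With probability tending to one uniformly, the following hold for all $k_0\le u<v$ and all $i,a$:

1. $|Z_{u,v}|\le5\sqrt{\alpha_u}\log v$.
2. $\big|\sum_{k=u}^{v-1}\beta_k\mathbf 1\{i_k=i\}\xi^*_k\big|\le u^{-1/2}\log v$.
3. If $v-u\ge\log^2u$, then $i$ is visited at least $p_0^n(v-u)/(4n)$ times in $[u,v)$.
4. At most $\log^2u$ steps in $[u,2u]$ are exploratory.

For item 1, take $q=\pm\alpha_u^{-1/2}$. Hoeffding's lemma and convexity give
$$\mathbb E[\exp(qZ_{u,k+1})\mid\mathscr F_k,a_k]\le\exp\big((1-\gamma_k)qZ_{u,k}+\gamma_kb^2/2\big)\le\exp(qZ_{u,k})+\exp(b^2/2).$$
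So $\mathbb E\exp(qZ_{u,v})\le Cv$, and item 1 fails with probability at most $Cv^{-4}$. By Azuma's inequality, item 2 fails with probability at most $2\exp(-c\log^2v)$.

For item 3, apply the exit property repeatedly, starting from $J=\mathscr S\setminus\{i\}$ and removing one state at a time. This shows that, after any history, $i$ is visited within $n$ iterations with probability at least $p_0^n$. Azuma's inequality then bounds the failure probability by $\exp(-c(v-u))$.

The count in item 4 has bounded mean, so a Chernoff bound gives failure probability at most $C\exp(-\log^2u)$. The sum of all these bounds tends to zero as $k_0\to\infty$. The rest of the proof takes place on this event.

**The induction.** Let $\eta>0$ be a small constant, to be fixed in Step 5. Suppose that, for all $k\in[k_0,N]$ and all $i,a$,
$$\eta D_k\le P_k(i,a)\le3D_k,\qquad e_k(i)\ge0,\qquad D_k\ge\tfrac12(k_0/k)^\kappa.\tag{12}$$
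This holds at $k_0$ for small $\eta$, since $1\le e_{k_0}(i)\le1+R/(1-\lambda)$. It will be shown that, on the same range,
$$2\eta D_k\le P_k(i,a)\le2D_k,\qquad e_k(i)\ge\eta D_k/2,\qquad D_k\ge\tfrac34(k_0/k)^\kappa.\tag{13}$$
One iteration changes each quantity by $O(\alpha_k)$, which is negligible relative to $D_k$. So (13) implies (12) at $N+1$ once $k_0$ is large.

In Steps 1–6, all times lie in $[k_0,N]$, where $U_k$ is nondecreasing and $D_k$ is nonincreasing. Constants $c,C$ do not depend on $\eta$, $k_0$, or $N$. A *window* is an interval $[u,v]$ whose length $t_v-t_u$ is at most a constant independent of $k_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, for fixed $\eta$ and a fixed bound on window length. It is uniform over $\mathscr M$, $N$, and the times involved.

**Step 1: Estimates on windows.** In a window, $v=O(u)$. Since $\kappa<\omega/2$, (12) makes the bound in item 1 $o(D_u)$. Also $\|V_k-U_k\|\le3K\rho_kD_k$. Unrolling (1) therefore gives
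$$P_v(i,a)=wP_u(i,a)+\sum_{k=u}^{v-1}w_kG_k(i,a)+o(D_u),\tag{14}$$
where $w=\prod_{k=u}^{v-1}(1-\gamma_k)$, the $w_k$ are nonnegative, and $w+\sum w_k=1$. By (11) and item 4,
$$U_v(i)-U_u(i)=\sum_{k=u}^{v-1}\beta_k\mathbf 1\{i_k=i\}m_k(i)+o(D_u).\tag{15}$$
Hence $D_v\ge(1-3(t_v-t_u)-o(1))D_u$. Subdivision shows that $D_k$ varies by a bounded factor in any window, so errors there may be written as $o(D)$.

Let $s=\sqrt{\rho_{k_0}}$. Then $s=o(1)$, and $s\ge k_0^{-1/4}$ for large $k_0$. If $s\le t_v-t_u\le2$, then $v-u\ge u^{3/4}/A$, and item 3 gives
$$\sum_{k=u}^{v-1}\beta_k\mathbf 1\{i_k=i\}\ge c(t_v-t_u).\tag{16}$$
A *block* is a window of length between $s$ and $2s$. In any window of length at most $2s$, the quantities $U_k$, $G_k$, and $D_k$ vary by $o(D)$.

**Step 2: The actor tracks one action.** By (16), the visits to $i$ in a block carry total actor rate at least $c/s\to\infty$. Exploratory steps carry $o(1)$ of it. So the greedy uses of some action $a$ carry a total rate tending to infinity. Let $k$ be the last of these uses. In (14), applied up to time $k$, one has $w=o(1)$, and hence
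$$m_k(i)=P_k(i,a)=G_k(i,a)+o(D).\tag{17}$$
Such a $k$ is called a *tracking time* for $i$, with action $a$.

It follows that, at every time $k$, some action $a$ satisfies
$$\min\{P_k(i,a),G_k(i,a)\}\ge m_k(i)-o(D).\tag{18}$$
To see this, choose $u\le k$ with $t_k-t_u\le2s$ and an action $a'$ with $P_u(i,a')=m_u(i)\le G_u(i,a')+o(D)$. A tracking time serves if $t_k\ge s$. Otherwise $u=k_0$ serves, because the rewards are at least one. By (14),
$$\min\{P_k(i,a'),G_k(i,a')\}\ge m_u(i)-o(D),\qquad m_k(i)\le\max\{m_u(i),G_k(i,d_k(i))\}+o(D).$$
Thus either $a'$ or $d_k(i)$ satisfies (18).

The Bellman equation and $e_k\ge0$ give $G_k(i,a)\le e_k(i)$. So (18) yields $e_k(i)\ge m_k(i)-o(D)$. This proves the bounds $P_k(i,a)\le2D_k$ and $e_k(i)\ge\eta D_k/2$ in (13).

**Step 3: Actor values cannot fall abruptly.** Let $k$ lie in a window $[u,v]$, and take $a$ from (18). Since $U$ is nondecreasing,
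$$G_l(i,a)\ge G_k(i,a)-(U_v(i)-U_k(i))\qquad\text{for }k\le l\le v.$$
Then (14) and (15) give $m_k(i)\le m_v(i)+\sum_{k<l<v}\beta_lm_l(i)+o(D)$. By the discrete Gronwall inequality, applied backward in time,
$$m_u(i)\le\exp(t_v-t_u)\,\big(m_v(i)+o(D)\big).\tag{19}$$

Next, fix $(i,a)$ and any $v>k_0$. Let $k<v$ be the last greedy use of this pair, or $k_0$ if there is none. Then $P_k(i,a)=m_k(i)$. By item 4, step $k$ and all later exploratory steps change the entry by at most $C\alpha_k\log^2k=o(D_k)$. Hence
$$P_v(i,a)\ge\tfrac12\min_{k_0\le k<v}m_k(i).\tag{20}$$

**Step 4: One small maximum forces the critic near the value of a policy.** The claim is that there is a constant $C_1\ge1$ with the following property. If $t_v\ge2$ and $x\ge\min_im_v(i)$, then there are a time $u\le v$ and a deterministic policy $\pi$ such that
$$\max_jm_u(j)\le C_1x,\qquad\|U_u-h_\pi\|\le C_1x.\tag{21}$$
Since $x\ge\eta D_v$, all errors $o(D)$ in this step are $o(x)$.

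A set $J$ of states is grown one element at a time, maintaining
$$m_k(i)\le Cx\quad\text{for }i\in J\text{ and }\ t_v-\tfrac32\le t_k\le\tau_J:=t_v-\frac{|J|-1}{n}.\tag{22}$$
The constant may increase at each of the $n-1$ stages. By (19), the state that minimizes $m_v$ can start the construction.

If $J\ne\mathscr S$, choose $i\in J$ by the exit property. In the critic-time interval $[\tau_J-1/n,\tau_J]$, choose $K+1$ tracking times for $i$, at least $1/(4Kn)$ apart in critic time. Two of them, $k<k'$, have the same action $a$. By (15), (17), and (22),
$$\lambda\sum_jp(i,a,j)\big(U_{k'}(j)-U_k(j)\big)=G_{k'}(i,a)-G_k(i,a)+U_{k'}(i)-U_k(i)\le Cx.$$
Every term on the left is nonnegative. So some $j\notin J$ has $U_{k'}(j)-U_k(j)\le Cx/(\lambda p_0)$. By (15) and (16), $m_l(j)\le Cx$ for some $l\in[k,k']$. Now (19) shows that (22) holds for $J\cup\{j\}$.

When $J=\mathscr S$, let $u$ be the last time with $t_u\le t_v-1$. The first bound in (21) follows from (22). For each $j$, let $\pi(j)$ be the action of a tracking time in a block ending at $u$. Then $|G_u(j,\pi(j))|\le Cx$ for all $j$. The Bellman operator of $\pi$ is a contraction, which gives the second bound.

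**Step 5: The lower bound on the actor.** Suppose that $\min_im_k(i)<4\eta D_k$ for some $k$. Put $\Lambda=4C_1$ and
$$x_l=4\eta D_k\Lambda^l,\qquad l=0,1,\dots,K^n.$$
Let $v_l\le k$ be the first time at which $\min_im_{v_l}(i)\le x_l$.

By (19), $m_v(i)\ge\exp(-3)$ whenever $t_v\le2$. So, if $\eta$ is small, every $v_l$ has critic time above 2. Step 4 attaches a time and a policy to each level. There are only $K^n$ policies, so two levels $x\ge\Lambda x'$ receive the same policy. Denote their times by $(v,u)$ and $(v',u')$.

By (21), $\max_jm_{u'}(j)\le x/4$, which implies $u\le v\le u'$. Also $\|U_{u'}-U_u\|\le2C_1x$. By monotonicity, $U$ and $G$ vary by at most $2C_1x$ on $[v,u']$.

By (11) and (12), $\sum_iU(i)$ gains at least $\eta D_k$ per unit of critic time on this interval. Hence $t_{u'}-t_v\le8nC_1\Lambda^{K^n}$, and $[v,u']$ is a window. Errors on it are $o(x)$, since $x\ge\eta D_v$.

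Now consider any pair $(j,a)$. Its value is at least $x/2$ at time $v$, by (20), and at most $x/4$ at time $u'$. By (14), $G_l(j,a)\le x/2$ for some $l\in[v,u']$. Therefore $G_v(j,a)\le3C_1x$ for every pair.

Monotonicity and contraction of the Bellman optimality operator now give $h^*\le U_v+3C_1x/(1-\lambda)$. Thus
$$D_k\le D_v\le\frac{12C_1\Lambda^{K^n}}{1-\lambda}\,\eta D_k .$$
Since $C_1$ does not depend on $\eta$, fixing $\eta$ small enough makes this a contradiction. So $m_k(i)\ge4\eta D_k$ for all $k$ and $i$. By (20) and the monotonicity of $D_k$, the bound $P_k(i,a)\ge2\eta D_k$ in (13) follows.

**Step 6: No sequence of actions can speed up the critic.** Let $\Psi_k=\sum_i\log e_k(i)$, and consider a block $[u,v]$. By (11), $U_v-U_u=O(sD_u)$. Also $V_k-U_k=O(s^2D_u)$ on the block, and $e_u(i)\ge\eta D_u/2$. Expanding the logarithm gives
$$\Psi_u-\Psi_v=\sum_{k=u}^{v-1}\frac{\beta_k\delta_k}{e_u(i_k)}+o(s).$$

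On the block, $V_k=h^*-e_u+o(D)$. The Bellman equation therefore gives
$$\delta_k\le\xi^*_k+e_u(i_k)-\lambda e_u(i_{k+1})+o(D).$$
By item 2, (12), and $\kappa<1/2$, the terms in $\xi^*_k$ contribute $O(\eta^{-1}k_0^{-1/2}\log k_0)=o(s)$. Since $z\ge1+\log z$ for $z>0$,
$$\Psi_u-\Psi_v\le(1-\lambda)(t_v-t_u)-\lambda\sum_{k=u}^{v-1}\beta_k\log\frac{e_u(i_{k+1})}{e_u(i_k)}+o(s).$$
The logarithms telescope along the trajectory. Summation by parts bounds the last sum in absolute value by $2\beta_u\log(2/\eta)=o(s)$.

Now add this estimate over consecutive blocks. A final piece of length below $s$ costs $o(1)$, and $\Psi_{k_0}\ge0$. Hence
$$n\log D_k\ge\Psi_k\ge-(1-\lambda+o(1))\,t_k-o(1).$$
Since $A\theta<\kappa$, this gives $D_k\ge\frac34(k_0/k)^\kappa$. All of (13) is now proved, and the induction is complete.

**Completion of the proof of Theorem 2.** By (11) and (12),
$$\sum_ie_{k+1}(i)\le(1-\eta\beta_k/n)\sum_ie_k(i).$$
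So $D_k\le C(k_0/k)^{c'}$ for some $c'\in(0,\omega)$. Since $\|V_k-h^*\|=(1+o(1))D_k$, the inequalities in (a) and (b) follow. Each actor value is positive and tends to zero, so it is updated infinitely often.

For (c), let $(i,a)$ be a suboptimal pair whose gap in the Bellman equation is $g>0$. For large $u$, one has $G_k(i,a)\le-g/2$ on the window $[u,2u]$. Then (14) gives
$$0\le P_{2u}(i,a)\le4D_u-(1-w)g/2.$$
Hence the pair is used at most $-(\log w)/\alpha_{2u}=O(D_u/\alpha_u)=O(u^{\omega-c'})$ times in $[u,2u)$.

If $d_k(i)$ is suboptimal, then the next visit to $i$ is either exploratory or uses that action. By item 3, this visit occurs within $1+\log^2k$ iterations. Summing over dyadic intervals and using item 4, the number of $k\le T$ with $d_k$ not optimal is $O(T^{\omega-c'}\log^2T)$. This proves (c) for any $c<c'$. $\square$

*Proof of Corollary 3.* If $2A(1-\lambda)<\omega n$, Theorem 2 gives reliability. Otherwise Lemma 4 gives (3), and Theorem 1 applies to every initialization. $\square$

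## 6 CONCLUSIONS

Under Conditions 1–3, the bounded AC cannot be reliable if its critic has mean-square error $O(\alpha_k)$ on the test problem for every initialization. In particular, the usual mean-square rate $1/k$ is incompatible with reliability. For the schedules (4) on the class $\mathscr M$, this is the only obstruction. The algorithm is reliable exactly when $2A(1-\lambda)<\omega n$, and it then needs no forced exploration.

The results have limits. The lower bound concerns exact optimality, and its hard instances have small action gaps. The converse holds with high probability and outside a set of iterations of density zero. Its proof also requires a very large starting index. Three questions remain open: (i) whether a starting index polynomial in the problem parameters suffices, (ii) what the threshold is when learning rates are indexed by visit counts, and (iii) whether a similar threshold governs the average-reward version of the algorithm.
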